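# On the Price of Unknown Lipschitz Constants in Multiobjective Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiobjective Pijavskiĭ-Shubert algorithm needs one Lipschitz constant per objective. Suppose that, on a problem with $n$ variables and $m$ objectives, it samples within $\varepsilon$ of every Pareto optimum using $N$ evaluations. We prove that doing the same without the constants takes $\Theta(N\log^m N)$ evaluations in the worst case, even for randomized methods. Here $n$, $m$ and $\eta>0$ are fixed, and $N$ lies between the orders $\log^{1+\eta}(1/\varepsilon)$ and $\varepsilon^{-n/(1+\eta)}$. In the same range we find the exact order for every kind of partial knowledge of the constants. If instead $m\ge\log_2N$ and $N$ is at most of order $\varepsilon^{-n/2}$, the cost is $N^2$ up to a factor $\log^4(1/\varepsilon)$.

**Keywords:** Lipschitz optimization · Multiobjective optimization · Lower bounds

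## 1 Introduction

A Lipschitz constant turns finitely many function values into bounds on the whole domain. This is the principle of the Pijavskiĭ-Shubert method [13,14]. Lovison and Hartikainen [9] carried it over to $m$ objectives with their algorithm mPS, which takes a separate constant $L_j$ for each objective. They suggested that the descendants of the scalar method could inspire cheaper multiobjective algorithms.

The best known descendants do without the constant, usually in one of two ways:

1. they estimate it during the search, as in [11], or
2. they hedge over all its possible values, as DIRECT [7] and the optimistic methods [3,12] do.

Two lines of work are closest to ours. For one objective, Bartlett, Gabillon and Valko [3] match, up to logarithmic factors, the guarantees of a tree search that knows the smoothness. They do not show that a logarithmic loss is necessary. For several objectives there are extensions of DIRECT [4,10], and Al-Dujaili and Suresh [1] give a finite-time error bound for an optimistic method. That bound decreases only to a problem-dependent constant.

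The negative results known to us concern other questions: certification with a known constant [2,6,16], the impossibility of stopping without global information [15], and cumulative regret under noise [8].

In this paper we determine the cost of removing the constants from mPS. Fix the number $n$ of variables and $\eta>0$. Consider all problems on which $k$ iterations of mPS use at most $N$ evaluations, where $k$ is large and $k^{1+\eta}\le N\le 2^{nk/(1+\eta)}$. This excludes only the two ends of the possible range, which runs from $k$ to $(2^k+1)^n$. To reach the accuracy of mPS on all these problems, the best algorithm needs the following number of evaluations.

| Unknown | Further assumptions | Evaluations |
|---|---|---|
| $s$ of the $m$ constants | $m$ fixed | $\Theta(N\log^sN)$ |
| all constants | $m\le\log N$ | $N\cdot\Theta\big(\tfrac{\log N}{m}\big)^m$ |
| all constants | $m\ge\log N$, $N\le2^{nk/2}$ | between $\Omega(N^2/k^4)$ and $O(N^2)$ |
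| all constants and Hölder exponents | $m$ fixed, $N\ge2^{\eta k}$, exponents bounded away from $0$ | $\Theta(N\log^mN)$ |

The main contribution is the lower bound. For fixed $m$, it says that no way of hedging over the constants saves more than a constant factor, in the worst case, over trying them one vector at a time. To our knowledge it is new even for $m=1$.

## 2 Multiobjective Pijavskiĭ-Shubert

Let $D=[0,1]^n$. Logarithms are in base 2, vector inequalities are componentwise, balls are closed, and $\lesssim$ hides a factor depending only on $n$. We maximize $f:D\to\mathbb R^m$, which is *$L$-Lipschitz* for some $L\in(0,\infty)^m$:
$$|f_j(x)-f_j(y)|\le L_j|x-y|.$$
Let $P$ be its Pareto set. By compactness, every $y\in D$ satisfies $f(y)\le f(p)$ for some $p\in P$.

A *cube of level $i$* is a dyadic subcube of $D$ with side $2^{-i}$. Each of its points is within $h_i=\sqrt n\,2^{-i-1}$ of the centre and of some corner.

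The algorithm mPS starts from $S_0=\{D\}$. Iteration $i$ splits each cube of $S_{i-1}$ into $2^n$ children and evaluates $f$ at their corners. A child is discarded if for each of its corners $u$ some evaluated point $e$ satisfies
$$f(e)\ge f(u)+2h_iL.\tag{1}$$
The other children form $S_i$. Nothing below changes if (1) is required to be strict, or to hold with one $e$ for all corners. Let $N_k(f,L)$ be the number of distinct points evaluated in $k\ge1$ iterations.

As in the scalar theory [2,6,12], this number is governed by the sublevel sets of an optimality gap. We use
$$\gamma(x)=\max_{y\in D}\min_j\frac{f_j(y)-f_j(x)}{L_j},$$
which is nonnegative, 1-Lipschitz, and zero on $P$.

**Proposition 1.**

*(a) Every cube of level $i$ that meets $\{\gamma<h_i\}$ belongs to $S_i$.*

*(b) Every cube of $S_i$ lies in $\{\gamma\le5h_i\}$.*

*(c) We have*
$$\sum_{i<k}|S_i|\le N_k(f,L)\le3^n\sum_{i<k}|S_i|\lesssim\sum_{i<k}\frac{\operatorname{vol}\{\gamma\le5h_i\}}{(5h_i)^n}.\tag{2}$$

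*Proof.* (a) A discarded cube of level $i'$ has $\gamma\ge2h_{i'}$ at its corners, hence $\gamma\ge h_{i'}$ throughout. So neither the given cube nor any ancestor is discarded.

(b) For $i=0$, use $\gamma\le2h_0$. For $i\ge1$, let $x$ lie in a child with $\gamma(x)>5h_i$. Some $p\in P$ has $f(p)>f(x)+5h_iL$. By (a), some evaluated point $e$ is within $h_i$ of $p$. Then $f(e)>f(x)+4h_iL\ge f(u)+2h_iL$ for every corner $u$, so the child is discarded.

(c) Splitting a cube involves $3^n$ points, including its centre, and distinct dyadic cubes have distinct centres. The last inequality follows from (b). □

Put $\varepsilon=h_k$. By (a), the set $X$ of points evaluated in $k$ iterations satisfies
$$\operatorname{dist}(p,X)\le\varepsilon\quad\text{for every }p\in P.\tag{W}$$
This is a quantitative form of the *weak localization* of [9]. We take it as the goal because, by Proposition 1, the retained cubes shrink to the set $\{\gamma=0\}$ of weak Pareto optima, which can be larger than $\overline P$. Property (W) implies the usual guarantee in the objective space:
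$$\text{for every }y\in D\text{ there is }x\in X\text{ with }f(x)\ge f(y)-\varepsilon L.\tag{C}$$

## 3 Extending mPS to Unknown Constants

Suppose we know only that $L$ lies in a nonempty set $\Lambda\subseteq(0,\infty)^m$. The simplest remedy is to run mPS once for each plausible guess. Running several copies of a method with different smoothness parameters is a familiar device [5]. Here an initial grid confines the guesses to a bounded window.

**Algorithm 1.** Separate guesses. Input: $k$, $N$, $\Lambda$ and a ratio $\varrho>1$.

1. Let $r$ be the least integer with $2^{nr}>N$. Evaluate $f$ at the corners of all cubes of level $\min\{r,k\}$. If $r\ge k$, stop.
2. Let $\sqrt n\,w_j$ be the oscillation (maximum minus minimum) of $f_j$ on these points. Put $W=\prod_j[w_j,2^rw_j]$.
3. Choose a smallest set $G$ such that every $L\in\Lambda\cap W$ has some $L'\in G$ with $L\le L'\le\varrho L$.
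4. For each $L'\in G$, run $k$ iterations of mPS with constants $L'$. Interrupt the run after $2(30\varrho)^nN$ evaluations.

We also treat Hölder objectives,
$$|f_j(x)-f_j(y)|\le L_j|x-y|^{\kappa_j},\qquad \kappa_0\le\kappa_j\le1,$$
where only $\kappa_0>0$ is known. For these, mPS is understood with $2h_iL$ in (1) replaced by $\Omega_i=(L_j(2h_i)^{\kappa_j})_j$. There are now $2m$ unknown parameters, and we avoid guessing them by working level by level. The rule extends the scalar one of splitting a prescribed number of best cells at each level [3].

**Algorithm 2.** Simultaneous guesses. Input: $k$, $N$, $\kappa_0$.

1. Let $\ell$ be the least integer with $(1-2^{-\kappa_0})2^{\kappa_0\ell}\ge3$, and put $K=2^{n\ell}N$. Let $r$ be the least integer with $2^{nr}>K$. If $r\ge k$, evaluate all centres of level $k$ and stop. Otherwise let $X_r$ consist of all centres of level $r$.
2. For $i=r,\dots,k-1$:
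   - Evaluate $f$ on $X_i$. For each $j$, let $x^j$ maximize $f_j$ on $X_i$.
   - For each $j$, evaluate $f$ at all centres of level $i$ in the cube of level $i-r$ containing $x^j$. Let $w_j$ be the oscillation of $f_j$ on these centres.
   - For each $d\in\prod_j\{w_j,w_j/2,\dots,w_j/2^r\}$, form
   $$A(d)=\{x\in X_i:\text{no }y\in X_i\text{ has }f(y)\ge f(x)+d\}.$$
   - Split every cube whose centre lies in some $A(d)$ with $|A(d)|\le K$. The centres of the children form $X_{i+1}$.
3. Evaluate $f$ on $X_k$.

## 4 Complexity of Algorithms Without the Constants

### 4.1 Algorithms and Their Cost

- An *algorithm* is given $k$, $N$ and $\Lambda$. It evaluates $f$ at points chosen adaptively, possibly at random. Every point it returns counts as evaluated.
- An *instance* is a pair $(f,L)$ such that $L\in\Lambda$, $f$ is $L$-Lipschitz and $N_k(f,L)\le N$.
- $T(\Lambda)$ is the least budget with which some algorithm achieves (W) on every instance with probability at least $1/2$.
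- Fix $\eta\in(0,1]$. The pair $(k,N)$ is *admissible* if
$$k^{1+\eta}\le N\le2^{nk/(1+\eta)}.$$

Our upper bounds are deterministic. Our lower bounds hold even if only (C) is required.

Knowing $N$ is not essential. Algorithms 1 and 2 respect their budgets on every input, so they can be run with $N=2,4,8,\dots$. They then reach (W) at a constant factor more cost, although they cannot tell when they have done so.

### 4.2 Upper Bounds

**Proposition 2.** *On every instance, Algorithm 1 achieves (W) with at most $4^nN+2(30\varrho)^nN|G|$ evaluations.*

*Proof.* The grid has at most $(2^r+1)^n\le4^nN$ points, which gives the count. If $r\ge k$, the grid satisfies (W). So let $r<k$.

We first show that $L\in W$. Clearly $w_j\le L_j$. With the true constants, mPS must discard a cube at some level $i<r$, since otherwise it would evaluate the whole grid, which has more than $N$ points. The points $e,u$ in (1) then belong to the grid, so $w_j\ge2^{-r}L_j$ for every $j$.

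Hence some $L'\in G$ satisfies $L\le L'\le\varrho L$. Denote its gap by $\gamma'$ and its retained families by $S'_i$. Then $\gamma\le\varrho\gamma'$. Let $s$ be the least integer with $2^s>5\varrho$.

For $i\ge s$, Proposition 1(b) puts each cube of $S_i'$ inside $\{\gamma<h_{i-s}\}$. By Proposition 1(a), its ancestor of level $i-s$ is in $S_{i-s}$. So (2) gives
$$N_k(f,L')\le3^n\Big(\sum_{i<s}2^{ni}+2^{ns}N\Big)\le2(30\varrho)^nN.$$
This run is therefore completed. It achieves (W) because $f$ is $L'$-Lipschitz. □

**Proposition 3.** *Suppose that $f$ is Hölder as in Section 3, and that $k$ iterations of mPS use at most $N$ evaluations. Then Algorithm 2 achieves (W) with $O(kN\log^{m-1}N)$ evaluations. The constant depends on $n,m,\kappa_0$.*

*Proof.* We have $\Omega_i/2\le\Omega_{i+1}\le2^{-\kappa_0}\Omega_i$, and $f$ varies by at most $\Omega_{i+1}$ over a distance $h_i$. Call a centre $x$ of level $i\le k$ *good* if no $y\in D$ has $f(y)\ge f(x)+3\Omega_i$.

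If $x$ lies in a cube that mPS discards at a level $i'\le i-\ell$, then some $e$ satisfies
$$f(e)\ge f(x)+\Omega_{i'}-\Omega_{i'+1}\ge f(x)+3\Omega_i.$$
So for $i\ge\ell$ the good centres lie in cubes of $S_{i-\ell}$, and there are at most $K$ of them. For $i<\ell$ this bound is trivial.

The case $r\ge k$ is immediate. Otherwise we show by induction that $X_i$ contains the centre of every cube of level $i$ that meets $P$. This holds for $i=r$. If it holds for $i$, then
$$\text{every }y\in D\text{ has some }y'\in X_i\text{ with }f(y')\ge f(y)-\Omega_i.\tag{3}$$
In particular $f_j(x^j)\ge\max f_j-\Omega_{i,j}$. Among the $2^{nr}>K$ centres sampled around $x^j$, one is not good, and there $f_j\le\max f_j-3\Omega_{i,j}$. Hence
$$2\Omega_{i,j}\le w_j\le\Omega_{i-r,j}\le2^r\Omega_{i,j}.$$
So one of the vectors $d$ satisfies $\Omega_i\le d\le2\Omega_i$.

For this $d$, (3) shows that all points of $A(d)$ are good, so $|A(d)|\le K$. If a cube with centre $x$ contains $p\in P$, then $f(x)+d>f(p)$, so $x\in A(d)$. This completes the induction, and (W) follows at $i=k$.

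For fixed $d_2,\dots,d_m$, the sets $A(d)$ are nested as $d_1$ varies. The union of those of size at most $K$ thus has size at most $K$. Therefore $|X_{i+1}|\le2^nK(r+1)^{m-1}$. Each level uses at most $m2^{nr}\le m2^nK$ further evaluations, and $r=O(\log N)$. □

### 4.3 Lower Bounds

Hiding a narrow peak where an algorithm has not looked is the classical way to prove such bounds; see, e.g., [2]. The difficulty here is that there must be far more than $N$ hiding places, while mPS must finish in $N$ evaluations wherever the peak is.

We build one plateau for each candidate vector $L^\beta$, to be searched at its own resolution $\delta_\beta$. Suppose that the true vector is $L^\alpha$ and the peak is on plateau $\alpha$. Then mPS can dismiss plateau $\beta$ early for either of two reasons. If some $L^\alpha_j$ is much smaller than $L^\beta_j$, the plateau is too low in objective $j$. If $\delta_\alpha$ is much larger than $\delta_\beta$, the peak itself dominates the plateau by a wide margin.

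**Proposition 4.** *Let $\mathcal A$ be a nonempty finite set. For $\alpha\in\mathcal A$ let $L^\alpha\in\Lambda\cap[1,R]^m$ and $2\varepsilon\le\delta_\alpha\le\Delta$. Let $\lambda\ge2$ satisfy*
$$20(\lambda+R)\Delta\,(m|\mathcal A|)^{1/n}\le1.\tag{4}$$
*There are $C_1,c_1>0$, depending only on $n$, with the following property. If for every $\alpha\in\mathcal A$*
$$kmR^n+k|\mathcal A|\big(\min_jL^\alpha_j\big)^n+\lambda^n\sum_{\beta\in\mathcal A}\max\Big\{\frac{\delta_\alpha}{\delta_\beta},\ \max_j\frac{L^\beta_j}{L^\alpha_j}\Big\}^{-n}\le\frac N{C_1},\tag{5}$$
*then $T(\Lambda)\ge c_1\lambda^n|\mathcal A|$.*

*Proof.* **The base function.** Put $b=1/(20m^{1/n})$. Choose points $a_1,\dots,a_m\in[0,\frac14]^n$ at mutual distances at least $5b$. Define $y^i\in\mathbb R^m$ by $y^i_i=0$ and $y^i_j=b$ for $j\ne i$.

Divide $[\frac12,1]^n$ into $\lceil|\mathcal A|^{1/n}\rceil^n$ equal cubes. By (4), their side is at least $2(\lambda+R)\Delta$. At the centres of distinct cubes place balls $Q_\beta$ of radius $\lambda\delta_\beta$, one for each $\beta\in\mathcal A$. Their mutual distances are at least $2R\Delta$. Condition (4) also gives $R\Delta\le b$. Define the 1-Lipschitz functions
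$$F_j(x)=\max\Big\{-b,\ \max_i\big(y^i_j-|x-a_i|\big),\ \max_\beta\big(-\delta_\beta L^\beta_j-\operatorname{dist}(x,Q_\beta)\big)\Big\}.$$

On $B(a_i,2b)$ we have $F_j(x)=\max\{-b,\,y^i_j-|x-a_i|\}$. So, on this ball,
$$F(a_i)=y^i,\qquad F_i(x)\le0,\qquad F_j(a_i)-F_j(x)\ge\tfrac12|x-a_i|\ \text{ for all }j.\tag{6}$$

Outside these $m$ balls the middle term is at most $-b$. Let $Q_\beta$ be a plateau nearest to such a point $x$. Every other plateau is at distance at least $R\Delta\ge\delta_\beta L^\beta_j$ from $x$. Therefore
$$-F_j(x)\ge\delta_\beta L^\beta_j,\qquad -F_j(x)\ge\min\{b,\operatorname{dist}(x,Q_\beta)\}\quad\text{for all }j,\tag{7}$$
and $F=-\delta_\beta L^\beta$ on $Q_\beta$. By (6) and (7), $\min_jF_j\le0$ everywhere.

**The peaks.** For a ball $B=B(z,2\delta_\alpha)\subseteq Q_\alpha$, put
$$f^B(x)=F(x)+\max\{0,\,2\delta_\alpha-|x-z|\}\,L^\alpha.$$
This function is $L^\alpha$-Lipschitz, since $F$ is constant on $B$. It equals $F$ outside $B$, and $f^B(z)=\delta_\alpha L^\alpha$.

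**The cost of mPS.** Let $\gamma$ be the gap of $(f^B,L^\alpha)$. Write
$$\mu=\min_jL^\alpha_j,\qquad\tau_\beta=\max\Big\{\delta_\alpha,\ \delta_\beta\max_j\frac{L^\beta_j}{L^\alpha_j}\Big\}.$$
Suppose that $\gamma(x)\le\tau<b/R$. There are three cases.

- If $x\in B$, comparison with $z$ gives $|x-z|\le\tau$.
- If $x\in B(a_i,2b)$, then (6) gives $|x-a_i|\le2R\tau$.
- Otherwise $f^B(x)=F(x)<0$. Comparison with $z$ gives $\tau\ge\delta_\alpha$. Comparison with $a_j$ gives $\tau\ge\min\{b/R,\,-F_j(x)/L^\alpha_j\}$. Hence $-F_j(x)\le\tau L_j^\alpha<b$ for every $j$. By (7), a nearest plateau $Q_\beta$ satisfies $\tau_\beta\le\tau$ and $\operatorname{dist}(x,Q_\beta)\le\mu\tau$.

Consequently, for $\tau<b/R$,
$$\frac{\operatorname{vol}\{\gamma\le\tau\}}{\tau^n}\lesssim mR^n+|\mathcal A|\mu^n+\sum_{\beta:\,\tau_\beta\le\tau}\Big(\frac{\lambda\delta_\beta}\tau\Big)^n.$$
Sum this over the dyadic scales $\tau=5h_i$ with $i<k$. For each $\beta$, the last term is a geometric series with sum $\lesssim(\lambda\delta_\beta/\tau_\beta)^n$. The scales $\tau\ge b/R$ contribute $\lesssim(R/b)^n\lesssim mR^n$, because $D$ has volume 1.

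By (2), $N_k(f^B,L^\alpha)$ is at most a constant $C_1$ times the left side of (5). So $(f^B,L^\alpha)$ is an instance.

**The cost of any algorithm.** Each $Q_\alpha$ contains at least $2c_1\lambda^n$ disjoint balls $B$ of radius $2\delta_\alpha$. Let $\mathcal B$ be the family of all these balls.

Fix the random choices of an algorithm with budget $T$, and run it on $F$. It samples in at most $T$ members of $\mathcal B$. For any other $B\in\mathcal B$, its run on $f^B$ is identical. Every sampled value then has a nonpositive component, whereas $f^B(z)-\varepsilon L^\alpha>0$. So (C) fails.

The success probability, averaged over $\mathcal B$, is thus at most $T/|\mathcal B|$. Success with probability $1/2$ on every instance requires $T\ge c_1\lambda^n|\mathcal A|$. □

It remains to choose the resolutions so that one of the two reasons always applies. We make $\delta_\alpha$ essentially proportional to the product of the constants $L^\alpha_j$. The $m+1$ ratios in the last term of (5) then have product about 1, so they cannot all be small.

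For $v\in\mathbb Z^m$ and an integer $t\ge1$, put
$$\sigma(v)=\max\{v_1,\dots,v_m,\,-v_1-\dots-v_m\}\ge0,\qquad Z_t=\sum_{v\in\mathbb Z^m}2^{-t\sigma(v)}.$$
The condition $\sigma(v)\le s$ says that the integers $s-v_1,\dots,s-v_m$ and $s+\sum_jv_j$ are nonnegative. Their sum is $(m+1)s$, so exactly $\binom{(m+1)s+m}{m}$ vectors satisfy it. This number is polynomial in $s$, and is at most $2^{3ms}$. Hence
$$Z_1<\infty,\qquad Z_{4m}\le2.\tag{8}$$

**Proposition 5.** *Let $(k,N)$ be admissible, with $k$ large in terms of $n$ and $\eta$, and put $\theta=\eta/(8n)$. Let $t,q\ge1$ be integers and $\mathcal A\subseteq\{0,\dots,q-1\}^m$. Suppose that $m$, $|\mathcal A|$, $2^{tq}$ and $Z_t$ are all at most $N^\theta$. Suppose also that for each $\alpha\in\mathcal A$ some $L^\alpha\in\Lambda$ satisfies $2^{t\alpha_j}\le L^\alpha_j\le2^{t\alpha_j+1}$ for all $j$. Then*
$$T(\Lambda)\gtrsim\frac{N|\mathcal A|}{mZ_t}.$$

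*Proof.* The sums $|\alpha|=\sum_j\alpha_j$ lie in $[0,mq)$. Keeping at least a fraction $1/m$ of $\mathcal A$, we may assume that they lie in one interval $[a,a+q)$. Set
$$R=2^{tq},\qquad\delta_\alpha=2\varepsilon\,2^{t(|\alpha|-a)},\qquad\Delta=2\varepsilon R,\qquad\lambda^n=c_2N/Z_t,$$
where $c_2\in(0,1]$ is small in terms of $n$. For large $k$ we have $\lambda\ge2$.

Admissibility gives $\varepsilon\le\sqrt n\,N^{-1/n-8\theta}$. Since $\lambda,R\le N^{1/n}$, the left side of (4) is at most $80\varepsilon N^{1/n+3\theta}\le80\sqrt n\,N^{-5\theta}$. So (4) holds for large $k$.

Admissibility also gives $k\le N^{1-\eta/2}$. The first two terms of (5) therefore total at most $2kN^{(n+1)\theta}\le2N^{1-\eta/4}$. The maximum in the third term is at least $2^{t\sigma(\beta-\alpha)-1}$, so that term is at most $2^n\lambda^nZ_t=2^nc_2N$. Thus (5) holds, and Proposition 4 applies. □

## 5 Three Settings

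### 5.1 Fixed Number of Objectives

Consider the integer vectors $(\lfloor\log L_1\rfloor,\dots,\lfloor\log L_m\rfloor)$ with $L\in\Lambda$. Let $H(\Lambda,N)$ be the largest number of distinct such vectors in an axis-parallel cube of side $\log N$. It counts the essentially different guesses in a window of ratio $N$.

**Theorem 1.** *There are $c,C,k_0>0$, depending only on $n,m,\eta$, such that for every nonempty $\Lambda\subseteq(0,\infty)^m$ and every admissible $(k,N)$ with $k\ge k_0$,*
$$c\,N\,H(\Lambda,N)\le T(\Lambda)\le C\,N\,H(\Lambda,N).$$

*Proof.* For the upper bound, use Proposition 2 with $\varrho=2$. The guesses $L'_j=2^{\lfloor\log L_j\rfloor+1}$, for $L\in\Lambda\cap W$, meet the requirement of step 3. Their exponents lie in a cube of side $r+1\le2\log N$. Hence $|G|\le2^mH(\Lambda,N)$.

For the lower bound, take $t=1$ and $q=\lfloor\theta\log N\rfloor$. The integer points of a cube of side $\log N$ are covered by a bounded number of translates of $\{0,\dots,q-1\}^m$. So one translate contains a constant fraction of the $H(\Lambda,N)$ vectors.

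Multiplying $f_j$ and $L_j$ by a fixed power of 2 changes neither mPS nor the goals (W) and (C). We may therefore assume that this translate is $\{0,\dots,q-1\}^m$. Proposition 5 and (8) finish the proof. □

Theorem 1 gives, for example, the following costs.

- If $s$ constants are unknown and the others are known, the cost is $\Theta(N\log^sN)$.
- If only the ratios $L_j/L_1$ are known, it is $\Theta(N\log N)$.
- If each $L_j$ is known within a factor $R_j$, it is $\Theta\big(N\prod_j\log(2\min\{R_j,N\})\big)$.

### 5.2 Many Objectives

Write $T_m=T((0,\infty)^m)$. Repeating an objective together with its constant changes neither mPS nor the goals. Hence $T_m$ is nondecreasing in $m$.

**Theorem 2.** *There are $c,C,k_0>0$, depending only on $n$ and $\eta$, such that the following hold for every admissible $(k,N)$ with $k\ge k_0$.*

*(a) If $1\le m\le\log N$, then*
$$cN\Big(\frac{c\log N}m\Big)^m\le T_m\le CN\Big(\frac{4\log N}m\Big)^m.$$

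*(b) For every $m$ we have $T_m\le CN^2$. If $m\ge\log N$ and $N\le2^{nk/2}$, then $T_m\ge cN^2/k^4$.*

*Proof.* **Upper bounds.** For an integer $q\ge1$, use Proposition 2 with $\varrho=2^{r/q}$. The $q$ guesses $\varrho w_j,\dots,\varrho^qw_j$ for each objective suffice, and $\varrho^n\le2^nN^{1/q}$. Hence
$$T_m\lesssim q^mN^{1+1/q}.$$
Take $q=\lceil(\log N)/m\rceil$ for (a), and $q=1$ for (b).

**Lower bound in (a).** Put $t=4m$ and $q=\lfloor\theta\log N/(4m)\rfloor$. If $q\ge1$, take $\mathcal A=\{0,\dots,q-1\}^m$, so that $|\mathcal A|\le2^{tq}\le N^\theta$. Proposition 5 and (8) give
$$T_m\gtrsim\frac{Nq^m}m\ge N\Big(\frac{\theta\log N}{16m}\Big)^m.$$
If $q=0$, the last expression is less than $N$. It then suffices that $T_m\ge T_1\gtrsim N$, which holds by the case already treated.

**Lower bound in (b).** By monotonicity, we may take $m$ to be the largest even integer not exceeding $\log N$. Then $m\le nk/2$, and
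$$\binom m{m/2}\ge\frac{2^m}{m+1}\ge\frac N{4nk}.$$
Put $M=\lfloor c_3N/k^2\rfloor$, with $c_3>0$ small in terms of $n$. If $M<2^n$, the claim follows from $T_m\ge1$.

Otherwise put $\lambda=R=M^{1/n}$. Choose $M$ distinct vectors $L^\alpha\in\{1,R\}^m$, each with exactly $m/2$ entries equal to $R$. Let $\delta_\alpha=\Delta=2\varepsilon$ for all $\alpha$. The left side of (4) is $80\varepsilon(mM^2)^{1/n}\lesssim c_3^{2/n}$.

We have $\min_jL^\alpha_j=1$. For $\beta\ne\alpha$, some $j$ has $L^\beta_j/L^\alpha_j=R$. So the left side of (5) is at most
$$kmM+kM+M(1+MR^{-n})\lesssim c_3N.$$
For small $c_3$, Proposition 4 gives $T_m\ge c_1M^2\gtrsim N^2/k^4$. □

### 5.3 Hölder Objectives

**Theorem 3.** *Fix $n,m,\eta,\kappa_0$. Let $(k,N)$ be admissible, with $k$ large and $N\ge2^{\eta k}$. Consider the Hölder problems with exponents in $[\kappa_0,1]$ on which $k$ iterations of mPS use at most $N$ evaluations. Achieving (W) on all of them, with constants and exponents unknown, takes $\Theta(N\log^mN)$ evaluations.*

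*Proof.* The upper bound is Proposition 3, since $k\le\eta^{-1}\log N$. The class contains the Lipschitz instances, so Theorem 1 gives the lower bound. □

In this range, once the constants are unknown, not knowing the exponents costs only a further constant factor.

## 6 Conclusions and Perspectives

We have measured what the Lipschitz constants are worth to mPS in the admissible range. With a fixed number of objectives, each constant is worth one logarithmic factor, and these factors multiply. With logarithmically many objectives, losing the constants can essentially square the cost. The lower bounds apply to every method that samples $f$, including extensions of DIRECT, scalarization schemes and evolutionary algorithms.

These are worst-case bounds, and the hard functions depend on $k$ and $N$. They do not rule out a smaller asymptotic overhead on a fixed function. Our benchmark is also the actual cost of mPS, rather than the near-optimality dimension used in [3], so we do not claim that the logarithms in [3] are optimal for that parametrization.

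Several questions remain open. We have not determined the order of $T(\Lambda)$ at the two ends of the range of $N$, or the best base in Theorem 2(a). Nor do we know the exact exponent of $N$ when $m$ is a fixed fraction of $\log N$.
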